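# Rigidity of Mappings That Are Nonexpansive in the Sense of the Lyapunov Functional

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei and Zhou extended nonexpansiveness to Banach spaces through the inequality $\varphi(Sx,Sy)\le\varphi(x,y)$, where $\varphi$ is the Lyapunov functional. We show that this class of mappings typically collapses. Let $E$ be a real, separable, uniformly convex and uniformly smooth space of dimension at least two. For a residual set of equivalent norms, $E$ is *rigid*: on each sphere about the origin, every such self-mapping is a constant or a multiple of the identity. We also find the exact threshold in terms of power-type moduli. If $E$ is 2-uniformly convex or 2-uniformly smooth, scalar multiples of these mappings approximate every continuous mapping on compact sets. Yet a separable Hilbert space of dimension at least two has rigid renormings that miss both quadratic estimates only by an arbitrarily slowly growing factor. For rigid spaces we determine all mappings of the class, their fixed point sets, and the resolvents among them.

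**Keywords** Lyapunov functional; nonexpansive mapping; duality mapping; renorming; maximal monotone operator.

## 1. Introduction and preliminaries

Projection methods are usually carried from Hilbert spaces to Banach spaces by replacing the squared distance with the Lyapunov functional $\varphi$. Wei and Zhou [1] made this replacement in the definition of a nonexpansive mapping. They then extended the schemes of Solodov and Svaiter [2] and of Martinez-Yanes and Xu [3] to find a fixed point of such a mapping that is also a zero of a maximal monotone operator. The same two-point inequality appears in [4], and it is a special case of the condition under which fixed point and ergodic theorems are proved in [5]. Which mappings satisfy it when the space is not a Hilbert space? We answer this question for a typical norm.

We first prove that a typical equivalent norm on a separable, uniformly convex and uniformly smooth space admits only mappings that are constant or scalar on every sphere about the origin. This remains true when the inequality is weakened to any modulus of continuity fixed in advance (Theorem 2.1). We then show that the Lipschitz form of this collapse can occur in a $p$-uniformly smooth, $q$-uniformly convex space exactly when $p<2<q$ (Theorems 2.2 and 2.3, Corollary 2.1). Section 3 gives applications. In particular, $\ell_2$ has arbitrarily small renormings that satisfy all the hypotheses on the space in [1], but for which the only mappings allowed in [1] are the constants and $\lambda I$ with $|\lambda|\le1$.

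The closest earlier results known to us are those of Bellenot [6] and Jarosz [7], who construct norms whose only surjective linear isometries are $\pm I$, and Zamfirescu's theorem [8] that a typical convex surface has zero curvature almost everywhere. Our proofs use Asplund's averaging of norms [9] and Minty's parametrization [10]. The collapse concerns the two-point inequality only. It does not affect the relatively nonexpansive mappings of Matsushita and Takahashi [11], for which one of the two points is a fixed point.

All spaces are real and have dimension at least two. We write $U$ for the closed unit ball of $(E,\|\cdot\|)$. A *sphere* always has centre $0$ and positive radius. If $E$ is smooth, the normalized duality mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$.

**Definition 1.1** For a smooth space $E$ put
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad d(x,y)=\langle x-y,Jx-Jy\rangle^{1/2}.$$

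Thus $2d(x,y)^2=\varphi(x,y)+\varphi(y,x)$. The function $d$ need not satisfy the triangle inequality. For unit vectors $u,v$ and real $s,t$,
$$\varphi(su,tv)=(s-t)^2+st\,\varphi(u,v),\qquad d(su,tv)^2=(s-t)^2+st\,d(u,v)^2. \tag{1.1}$$
In particular, $\big|\|x\|-\|y\|\big|$ is at most $d(x,y)$ and at most $\varphi(x,y)^{1/2}$.

**Definition 1.2** A mapping $S$ from a subset of $E$ into $E$ is *$\varphi$-Lipschitz* if $\varphi(Sx,Sy)\le L^2\varphi(x,y)$ for some $L>0$ and all $x,y$ in its domain. It is *$\varphi$-nonexpansive* if one can take $L=1$.

A *gauge* is a continuous increasing function $\sigma$ on $[0,\infty)$ with $\sigma(0)=0$ and $\sigma(t)\ge t$. The mapping $S$ is *$\sigma$-controlled* if $d(Sx,Sy)\le L\sigma(d(x,y))$ for some $L>0$ and all $x,y$ in its domain.

The $\varphi$-nonexpansive self-mappings of $E$ are those of [1, Definition 1.3]. Their scalar multiples are exactly the $\varphi$-Lipschitz self-mappings, and these are $\sigma$-controlled for every gauge. The gauge $\sigma(t)=t+1/\log(e+1/t)$ also covers all estimates $\varphi(Sx,Sy)\le L\varphi(x,y)^\alpha$ with $0<\alpha\le1$.

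**Definition 1.3** A uniformly convex and uniformly smooth space $E$, or its norm, is *$\sigma$-rigid* if every $\sigma$-controlled mapping $S:E\to E$ agrees on each sphere with a constant or with a scalar multiple of $I$. For $\sigma(t)=t$ we say *rigid*.

Every $\sigma$-rigid space is rigid.

Let $\mathcal N$ be the set of equivalent norms on $E$, with the complete metric $\sup_{x\ne0}|\log(N(x)/N'(x))|$. The objects associated with $N\in\mathcal N$ are denoted by $N^*,J_N,\varphi_N,d_N$. For $1<p\le2\le q<\infty$, a norm is *$p$-uniformly smooth* if its modulus of smoothness is at most $Ct^p$. It is *$q$-uniformly convex* if its modulus of convexity is at least $ct^q$ with $c>0$.

**Lemma 1.1** [12] *Let $E$ be smooth and uniformly convex. If $\varphi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

Hence $\sigma$-controlled mappings on such a space are continuous.

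**Lemma 1.2** [13, 14, 15] *Let $N\in\mathcal N$ be smooth.*

(i) *$N$ is uniformly convex if and only if, for each $t>0$, $d_N(x,y)$ is bounded away from zero for $x,y\in U$ with $\|x-y\|\ge t$. It is uniformly smooth if and only if $J_N$ is uniformly continuous on $U$.*

(ii) *$N$ is $q$-uniformly convex, respectively $p$-uniformly smooth, if and only if the first, respectively the second, of the following inequalities holds with a positive constant:*
$$d_N(x,y)^2\ge c\|x-y\|^q,\qquad \|J_Nx-J_Ny\|\le C\|x-y\|^{p-1}\qquad(x,y\in U). \tag{1.2}$$

(iii) *If $N$ is uniformly convex and uniformly smooth, then so is $N^*$, and its duality mapping is $J_N^{-1}$. If $N$ is $p$-uniformly smooth, then $N^*$ is $p'$-uniformly convex, where $p'=p/(p-1)$.*

By homogeneity, $U$ may be replaced here by any ball about the origin.

**Lemma 1.3** [16] *If $E$ is uniformly convex and uniformly smooth, then the norms with both properties are residual in $\mathcal N$.*

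The result of [16] is the statement for uniform convexity. Apply it to $E$ and to $E^*$, noting that $N\mapsto N^*$ is a surjective isometry between the two spaces of norms.

**Lemma 1.4** *If smooth norms $N_n$ converge in $\mathcal N$ to a uniformly smooth norm $N$, then $J_{N_n}\to J_N$ uniformly on bounded sets.*

**Proof** Put $g_n=N_n^2/2$ and $g=N^2/2$. For $x,h\in U$ and $0<t\le1$,
$$\langle h,J_{N_n}x\rangle\le\frac{g_n(x+th)-g_n(x)}t\le\frac{g(x+th)-g(x)}t+\frac2t\sup_{2U}|g_n-g|.$$
The difference quotient of $g$ tends to $\langle h,J_Nx\rangle$ as $t\to0$, uniformly in $x,h$. Let $n\to\infty$ and then $t\to0$. □

For linearly independent $x,y$, let $K(x,y)=\{tz:t\in\mathbb R,\ z\in[x,y]\}$. This is a closed double cone that does not contain $x-y$. A *chain from $x$ towards $y$* is a finite sequence $z_0,\dots,z_m$ of positive multiples of points of $[x,y]$, where $z_0=x$ and $z_m$ is a multiple of $y$.

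The next lemma is the main tool. It makes one chain very short without changing the duality mapping on a given set away from $K(x,y)$.

**Lemma 1.5** *Let $N\in\mathcal N$ be uniformly convex and uniformly smooth. Let $x,y$ be linearly independent, and let $B$ be a bounded set at positive distance from $K(x,y)$. Then there are $n_0$ and uniformly convex, uniformly smooth norms $N_{n,\varepsilon}$, for $n\ge n_0$ and $0<\varepsilon<1$, such that:*

(i) *$N_{n,\varepsilon}\to N$ as $n\to\infty$, uniformly in $\varepsilon$;*

(ii) *$J_{N_{n,\varepsilon}}=J_N$ on $B$;*

(iii) *some chain $z_0,\dots,z_{3n}$ from $x$ towards $y$ satisfies $\sum_j d_{N_{n,\varepsilon}}(z_{j-1},z_j)\le48N(x)\sqrt\varepsilon$;*

(iv) *if $N$ satisfies (1.2), then for fixed $\varepsilon$ so does $N_{n,\varepsilon}$, with constants independent of $n$.*

**Proof** The argument has four steps.

**Step 1. A circumscribed polygon.** Let $Y=\operatorname{span}\{x,y\}$, normed by $N$. Let $\Gamma$ be the arc of its unit circle obtained by normalizing $[x,y]$.

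The vectors $w/N(w)$, $w\in B$, stay at positive distance from $\Gamma\cup(-\Gamma)$. By Lemma 1.1 there is $\kappa\in(0,1)$ with
$$|\langle u,J_Nw\rangle|\le(1-\kappa)N(w)\qquad(u\in\Gamma,\ w\in B). \tag{1.3}$$

For $0\le i\le n$, let $u_i\in\Gamma$ be the normalization of $(1-i/n)x+(i/n)y$, and let $f_i=J_Nu_i$. Then $\mu_n=\max_iN(u_i-u_{i-1})$ tends to $0$. Choose $n_0$ so that $\mu_n\le\kappa$ for $n\ge n_0$. For $1\le i\le n$ put
$$s_i=1-\langle u_i,f_{i-1}\rangle,\qquad t_i=1-\langle u_{i-1},f_i\rangle,\qquad v_i=\frac{s_iu_{i-1}+t_iu_i}{s_i+t_i-s_it_i}.$$
We have $0<s_i,t_i\le N(u_i-u_{i-1})$ and $\langle v_i,f_{i-1}\rangle=\langle v_i,f_i\rangle=1$. The two coefficients of $v_i$ are positive, with sum at most $1+s_i$. Hence $N(v_i)\le1+s_i$.

We claim that
$$|\langle v_i,J_Nw\rangle|\le N(w)\quad\text{for all } i \text{ and all } w\in B\cup\{u_0,\dots,u_n\}. \tag{1.4}$$
For $w\in B$ this follows from (1.3). For the remaining points, consider the continuous function $u\mapsto\langle v_i,J_Nu\rangle$ on the unit circle of $Y$. The map $u\mapsto J_Nu|_Y$ is a homeomorphism onto the unit circle of the strictly convex space $Y^*$, and that circle meets a line in at most two points. So our function equals $1$ only at $u_{i-1}$ and $u_i$. It equals $-1$ at $-u_i$. It is therefore at most $1$ outside the open subarc of $\Gamma$ between $u_{i-1}$ and $u_i$, and in particular at every $\pm u_j$. This proves (1.4).

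**Step 2. The new norms.** On $E^*$ put
$$P(\xi)=\max\{N^*(\xi),\ \max_i|\langle v_i,\xi\rangle|\},\qquad G(\xi)=\tfrac{1-\varepsilon}2P(\xi)^2+\tfrac\varepsilon2N^*(\xi)^2.$$
Since $E$ is reflexive, $G=\frac12(M^*)^2$ for some $M\in\mathcal N$. Define
$$N_{n,\varepsilon}^2=(1-\varepsilon)M^2+\varepsilon N^2.$$
From $N^*\le P\le(1+\mu_n)N^*$ we see that $M$ and $N_{n,\varepsilon}$ lie between $N/(1+\mu_n)$ and $N$. This gives (i).

Write $J_M=\partial(\frac12M^2)$. Then $\xi\in J_Mz$ if and only if
$$z\in\partial G(\xi)=(1-\varepsilon)\,\partial(\tfrac12P^2)(\xi)+\varepsilon J_N^{-1}\xi. \tag{1.5}$$
By monotonicity of the first summand, $\xi\in J_Mz$ and $\xi'\in J_Mz'$ imply
$$\varepsilon\langle J_N^{-1}\xi-J_N^{-1}\xi',\xi-\xi'\rangle\le\|z-z'\|\,\|\xi-\xi'\|. \tag{1.6}$$
As $N^*$ is uniformly convex, $J_M$ is single-valued and uniformly continuous on $U$. Moreover,
$$J_{N_{n,\varepsilon}}=(1-\varepsilon)J_M+\varepsilon J_N,\qquad d_{N_{n,\varepsilon}}^2=(1-\varepsilon)d_M^2+\varepsilon d_N^2. \tag{1.7}$$
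By Lemma 1.2, $N_{n,\varepsilon}$ is uniformly smooth and uniformly convex.

Suppose $N$ satisfies (1.2). The sets $J_M(U)$ are bounded independently of $n$. For $z,z'\in U$, the left side of (1.6) is therefore at least $\varepsilon c\|\xi-\xi'\|^{p'}$, with $c>0$ independent of $n$. Thus $\|J_Mz-J_Mz'\|\le(\varepsilon c)^{1-p}\|z-z'\|^{p-1}$, and (1.7) gives (iv).

**Step 3. Values of $J_M$.** Let $w\in B\cup\{u_0,\dots,u_n\}$. By (1.4), the inequality $P\ge N^*$ is an equality at $J_Nw$. Hence $w\in\partial(\frac12P^2)(J_Nw)$, and (1.5) gives $J_Mw=J_Nw$. This proves (ii).

Similarly, $\frac12P(\xi)^2\ge\frac12\langle v_i,\xi\rangle^2$, with equality at $f_{i-1}$ and $f_i$. So $v_i$ is a subgradient of $\frac12P^2$ at both points. Set
$$v_i^-=(1-\varepsilon)v_i+\varepsilon u_{i-1},\qquad v_i^+=(1-\varepsilon)v_i+\varepsilon u_i.$$
By (1.5), $J_Mv_i^-=f_{i-1}$ and $J_Mv_i^+=f_i$. Consequently
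$$d_M(u_{i-1},v_i^-)=d_M(v_i^+,u_i)=0,\qquad d_M(v_i^-,v_i^+)=\sqrt\varepsilon\,d_N(u_{i-1},u_i). \tag{1.8}$$

**Step 4. The chain.** By Gołąb's theorem [17], the unit circle of a normed plane has length at most $8$ in its own norm. For $w,w'\in Y$,
$$d_N(w,w')\le\tfrac12N(w-w')+\tfrac12\big\|(J_Nw-J_Nw')|_Y\big\|_{Y^*}.$$
So any points $w_0,\dots,w_m$ taken in order along $\Gamma$ satisfy
$$\sum_jd_N(w_{j-1},w_j)\le8. \tag{1.9}$$

Consider the sequence $u_0,v_1^-,v_1^+,u_1,\dots,v_n^-,v_n^+,u_n$. By (1.8) and (1.9), the sum of $d_M$ over its consecutive pairs is at most $8\sqrt\varepsilon$.

Its normalized points lie in order along $\Gamma$. Also $1\le N(v_i^\pm)\le1+s_i\le2$ and $\sum_is_i\le8$. By (1.1) and (1.9), the corresponding sum of $d_N$ is at most $3\cdot8+2\cdot8=40$.

By (1.7), the sum of $d_{N_{n,\varepsilon}}$ is at most $48\sqrt\varepsilon$. Multiplying the sequence by $N(x)$ gives (iii). □

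## 2. Rigidity theorems and their sharpness

In this section $E$ is separable, uniformly convex and uniformly smooth, with $\dim E\ge2$.

**Theorem 2.1** *For every gauge $\sigma$, the $\sigma$-rigid norms form a residual subset of $\mathcal N$.*

**Proof** Fix a countable dense set $E_0\subset E$ and a dense sequence $(a_i)$ in $E^*$. A *test* is a quadruple $(x,y,B,k)$ in which:

- $x,y\in E_0$ are linearly independent;
- $B$ is an open ball with centre in $E_0$ and rational radius, at positive distance from $K(x,y)$;
- $k$ is a positive integer.

There are countably many tests. A smooth norm $N$ *passes* the test if there are $\theta\in(0,1]$ and a chain $z_0,\dots,z_m$ from $x$ towards $y$ such that
$$\sum_{j=1}^m\sigma\big(d_N(z_{j-1},z_j)\big)<\frac\theta k, \tag{2.1}$$
$$\sup\big\{\theta|\langle w-w',a_i\rangle|-d_N(w,w'):\ w,w'\in B,\ i\le k\big\}<\frac\theta{km}. \tag{2.2}$$
We show in five steps that a typical norm passes all tests, and that passing them forces $\sigma$-rigidity.

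**Step 1.** *If a uniformly smooth norm passes a test, so does every smooth norm sufficiently near it.*

Keep the same $\theta$ and the same chain. Both inequalities are strict and involve only bounded sets, so Lemma 1.4 applies.

**Step 2.** *The uniformly convex, uniformly smooth norms that pass all tests are residual.*

Fix a test and a uniformly convex, uniformly smooth norm $N$. For $0<\theta\le1$ put
$$N^{(\theta)}(z)^2=N(z)^2+\theta^2\sum_{i\le k}\langle z,a_i\rangle^2. \tag{2.3}$$
This norm is uniformly convex and uniformly smooth, and tends to $N$ as $\theta\to0$. It satisfies $d_{N^{(\theta)}}(w,w')\ge\theta|\langle w-w',a_i\rangle|$ for $i\le k$.

Apply Lemma 1.5 to $N^{(\theta)}$. By part (ii), the resulting norms satisfy (2.2). Take $n$ large, and then take $\varepsilon$ so small that
$$3n\,\sigma\big(48N^{(\theta)}(x)\sqrt\varepsilon\big)<\theta/k.$$
Part (iii) gives (2.1). By part (i), we obtain uniformly smooth norms that pass the test and are arbitrarily near $N$.

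By Step 1 and Lemma 1.3, there is a dense open subset of $\mathcal N$ all of whose smooth members pass the test. Intersect these sets over all tests, and then with the residual set of Lemma 1.3.

For the remaining steps, let $N$ be any uniformly convex, uniformly smooth norm that passes all tests. Spheres now refer to $N$. Let $\Omega\subset E$ be open, and let $S:\Omega\to E$ be $\sigma$-controlled for $N$ with constant $L$.

**Step 3.** *For every sphere $\Sigma$, the function $N\circ S$ is locally constant on $\Omega\cap\Sigma$.*

Let $x_*\in\Omega\setminus\{0\}$. Choose an open convex neighbourhood $V$ of $x_*$, with $0\notin V$, and $\eta_0>0$ such that
$$x,v\in V,\quad t>0,\quad |N(tv)-N(x)|<\eta_0\quad\Longrightarrow\quad tv\in\Omega.$$
Take linearly independent $x,y\in V\cap E_0$ and put $\hat y=N(x)y/N(y)$.

Since $K(x,y)$ is closed and is not all of $E$, there is a ball $B$ for which every $(x,y,B,k)$ is a test. Let $k>1/\eta_0$, and take a chain as in (2.1). By (1.1), $|N(z_j)-N(x)|<1/k$ for all $j$. So the chain lies in $\Omega$, and its last point tends to $\hat y$ as $k\to\infty$.

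The points $w_j=Sz_j$ satisfy
$$\sum_jd_N(w_{j-1},w_j)\le L\theta/k,\qquad |N(w_j)-N(w_0)|\le L/k. \tag{2.4}$$
Letting $k\to\infty$ gives $N(Sx)=N(S\hat y)$. By density and continuity, this holds for all $x,y\in V$. When $N(x)=N(y)$ we have $\hat y=y$, as required.

**Step 4.** *If $x_*\in\Omega\cap\Sigma$ and $Sx_*\notin\mathbb Rx_*$, then $S$ is constant near $x_*$ on $\Sigma$.*

Shrink $V$ so that $Sx$ and $v$ are linearly independent for all $x,v\in V$. Take $x,y$ as in Step 3. Then $w_0=Sx\notin K(x,y)$, so we can choose $B$ to contain $w_0$. Choose $r>0$ with $w_0+2rU\subset B$.

We have $\varphi_N(w,w_0)=N(w)^2-N(w_0)^2-2\langle w-w_0,J_Nw_0\rangle$. By Lemma 1.1 there is $\eta\in(0,1)$ such that:

(a) if $|N(w)-N(w_0)|<\eta$ and $|\langle w-w_0,J_Nw_0\rangle|<2\eta$, then $\|w-w_0\|<r$;

(b) if $\|w-w_0\|<r$ and $d_N(w,w')<\eta$, then $\|w-w'\|<r$.

Choose $l$ such that $|\langle w-w_0,a_l-J_Nw_0\rangle|<\eta$ whenever $N(w)\le N(w_0)+1$. Let $k>\max\{l,\ 1/\eta_0,\ (L+1)/\eta\}$. Take a chain satisfying (2.1) and (2.2), and put $w_j=Sz_j$.

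We prove by induction that $\|w_j-w_0\|<r$. Suppose this holds for all indices below $j$. By (2.4) and (b), the points $w_0,\dots,w_j$ lie in $B$. Summing (2.2) over consecutive pairs and using (2.4), we get
$$|\langle w_j-w_0,a_i\rangle|\le\frac{L+1}k<\eta\qquad(i\le k). \tag{2.5}$$
Taking $i=l$ gives $|\langle w_j-w_0,J_Nw_0\rangle|<2\eta$. Now (2.4) and (a) complete the induction.

Thus (2.5) holds for $j=m$. Letting $k\to\infty$ gives $\langle S\hat y-Sx,a_i\rangle=0$ for every $i$, so $S\hat y=Sx$. This extends to all $x,y\in V$ by density and continuity.

**Step 5.** *Suppose $\dim E\ge3$ or $\Omega=E$. Then $S$ is a constant or a multiple of $I$ on each connected component $W$ of $\Omega\cap\Sigma$.*

By Step 3, $N\circ S$ is constant on $W$. If $Sx=\lambda(x)x$ throughout $W$, then $\lambda$ is continuous and $|\lambda|$ is constant, so $\lambda$ is constant.

Otherwise choose $x_*\in W$ with $w=Sx_*\notin\mathbb Rx_*$. The set
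$$A=\{x\in W\setminus\mathbb Rw:\ Sx=w\}$$
is nonempty and closed in $W\setminus\mathbb Rw$. By Step 4 it is also open there.

If $\dim E\ge3$, then $W$ is a connected manifold modelled on a normed space of dimension at least two. Removing at most two points leaves a connected dense subset. Hence $S=w$ on $W$.

If $\dim E=2$ and $\Omega=E$, then $\Sigma\setminus\mathbb Rw$ consists of two open half-circles $\Sigma_+\ni x_*$ and $\Sigma_-$. We have $S=w$ on $\overline{\Sigma_+}$. The mapping $S$ cannot be a multiple of $I$ on $\Sigma_-$, since it takes the same nonzero value at the two antipodal endpoints. So $Sx'\notin\mathbb Rx'$ for some $x'\in\Sigma_-$. By the argument just given, $S$ equals $Sx'$ on a closed half-circle. Any two closed half-circles meet, so $Sx'=w$. Thus $A$ meets $\Sigma_-$, and $S=w$ on $\Sigma$.

Taking $\Omega=E$ shows that $N$ is $\sigma$-rigid. □

**Remark 2.1** When $\dim E\ge3$, the proof also describes the $\sigma$-controlled mappings on every open subset of $E$. This local statement holds for the norms of Theorem 2.2 as well, with $\sigma(t)=t$.

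**Remark 2.2** A linear isometry of a smooth space into itself preserves $\varphi$, so in a rigid space it is $\pm I$. For the spaces considered here, Theorem 2.1 is therefore a nonlinear strengthening of the renorming theorems of [6, 7].

Theorem 2.1 says nothing about the moduli of the norm. Choosing $\varepsilon$ before $n$ in Lemma 1.5 allows us to preserve them almost entirely.

**Theorem 2.2** *Let $E$ be $p$-uniformly smooth and $q$-uniformly convex. Let $\omega:(0,2]\to[1,\infty)$ satisfy $\omega(t)\to\infty$ as $t\to0$. Then there are $c,C>0$ and rigid norms $N$, arbitrarily near $\|\cdot\|$, such that*
$$\langle x-y,J_Nx-J_Ny\rangle\ge\frac{c\,t^q}{\omega(t)},\qquad \|J_Nx-J_Ny\|\le C\omega(t)\,t^{p-1} \tag{2.6}$$
*for all $x,y\in U$ with $t=\|x-y\|>0$. These norms can be taken $p_1$-uniformly smooth and $q_1$-uniformly convex for all $1<p_1<p$ and $q_1>q$.*

*If $E=\ell_2$ and $p=q=2$, one can also make $J_N$ weakly sequentially continuous.*

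**Proof** Replacing $\omega$ by $\min\{\omega(t),\log(e+1/t)\}$, we may assume $\omega(t)\le\log(e+1/t)$. We use the tests of Theorem 2.1 with $\sigma(t)=t$.

Call a smooth norm $N$ *admissible* if it satisfies (1.2) with some constants and
$$\inf\frac{\omega(t)\,d_N(x,y)^2}{t^q}>c,\qquad \sup\frac{\|J_Nx-J_Ny\|}{\omega(t)\,t^{p-1}}<C. \tag{2.7}$$
Here $x,y$ range over distinct points of $U$ and $t=\|x-y\|$. Fix $c,C>0$ so that $\|\cdot\|$ is admissible.

**Step 1.** *Let $N$ be admissible. If smooth norms $N_n\to N$ satisfy (1.2) with common constants $c',C'$, then $N_n$ is admissible for large $n$.*

Choose $t_0>0$ such that $c'\omega(t)\ge2c$ and $C'/\omega(t)\le C/2$ for $t<t_0$. This settles all pairs with $t<t_0$. For $t\ge t_0$, the two quotients in (2.7) converge uniformly by Lemma 1.4.

**Step 2.** *For every test, each admissible norm $N$ is a limit of admissible norms that pass it.*

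The norms (2.3) satisfy (1.2) with constants independent of $\theta$. By Step 1, $N^{(\theta)}$ is admissible for small $\theta$. Fix such a $\theta$, and then fix $\varepsilon$ with $48N^{(\theta)}(x)\sqrt\varepsilon<\theta/k$.

Apply Lemma 1.5 to $N^{(\theta)}$. By parts (ii) and (iii), the resulting norms pass the test for all $n\ge n_0$. By parts (i) and (iv) and Step 1, they converge to $N^{(\theta)}$ and are admissible for large $n$.

**Step 3.** *Construction of the rigid norm.*

Enumerate the tests as $\tau_1,\tau_2,\dots$. Let $N_0=\|\cdot\|$, and let $\mathcal B_0$ be any closed ball of positive radius about $N_0$ in $\mathcal N$. Inductively choose admissible norms $N_j$ and closed balls $\mathcal B_j$ centred at $N_j$ such that:

- $\mathcal B_j\subset\mathcal B_{j-1}$, and $\mathcal B_j$ has positive radius at most $2^{-j}$;
- every smooth norm in $\mathcal B_j$ passes $\tau_j$;
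- $\sup_U\|J_{N_j}-J_{N_{j-1}}\|\le2^{-j}$.

This is possible by Step 2, Lemma 1.4, and Step 1 of the proof of Theorem 2.1.

The norms $N_j$ converge to some $N\in\bigcap_j\mathcal B_j$. The derivatives $J_{N_j}$ converge uniformly on bounded sets, so $N$ is smooth and $J_N=\lim J_{N_j}$. Hence $N$ passes all tests and satisfies (2.6).

Since $\omega(t)\le\log(e+1/t)$, Lemma 1.2 gives the stated $p_1$-uniform smoothness and $q_1$-uniform convexity. Steps 3–5 of the proof of Theorem 2.1 show that $N$ is rigid.

**Step 4.** *Weak sequential continuity on $\ell_2$.*

Choose all elements of $E_0$ and all $a_i$ finitely supported. Let $\pi_m$ be the orthogonal projection onto the span $E_m$ of the first $m$ coordinates. We carry out the construction within the class of norms satisfying
$$N(z)^2=N(\pi_mz)^2+\|z-\pi_mz\|^2 \tag{2.8}$$
for some $m$, and hence for all larger $m$.

The operation (2.3) preserves this class. In Step 2, take $m$ so large that (2.8) holds for $N^{(\theta)}$ and that $E_m$ contains $x$, $y$ and the centre of $B$. Apply Lemma 1.5 in $E_m$ to $B\cap E_m$, and extend the resulting norms by (2.8). Parts (i), (iii) and (iv) of the lemma persist. So does part (ii), because $\pi_mB\subset B\cap E_m$.

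For a smooth norm of the form (2.8), $J_N-I$ is a continuous function of $\pi_mz$. It therefore takes weakly convergent sequences to norm convergent ones. This property passes to limits that are uniform on bounded sets. So the duality mapping of the limit norm is weakly sequentially continuous. □

The next theorem shows that, for $p=q=2$, the factor $\omega$ cannot be removed from either inequality in (2.6). Let $\mathcal A$ be the set of bounded functions $h:E\to\mathbb R$ that satisfy $|h(x)-h(y)|^2\le C_h\varphi(x,y)$ for some constant $C_h$.

**Theorem 2.3** *The following are equivalent:*

(i) *for every compact $K\subset E$, every continuous $F:K\to E$ is a uniform limit on $K$ of $\varphi$-Lipschitz self-mappings of $E$;*

(ii) *$\mathcal A$ separates the points of $E$.*

*Both hold if $E$ is 2-uniformly convex or 2-uniformly smooth.*

**Proof** If $S$ is $\varphi$-Lipschitz, then $\arctan\|S(\cdot)\|\in\mathcal A$ by (1.1). So (i), applied to two-point sets, implies (ii).

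Assume (ii). By a partition of unity, we may suppose that $F$ takes values in a finite-dimensional subspace $Y$. Give $Y$ an inner product with norm $|\cdot|$, and let $J_Yy\in Y$ represent $Jy|_Y$. The mapping $J_Y$ is continuous and monotone. By Minty's theorem [10], $H=I+J_Y$ is a homeomorphism of $Y$ with Lipschitz inverse. Moreover,
$$|Hy-Hy'|^2\ge4d(y,y')^2\ge2\varphi(y,y')\qquad(y,y'\in Y). \tag{2.9}$$

The set $\mathcal A$ is an algebra containing the constants. By the Stone–Weierstrass theorem, $H\circ F$ is a uniform limit on $K$ of mappings $h:E\to Y$ with coordinates in $\mathcal A$. The mappings $H^{-1}\circ h$ then approximate $F$, and they are $\varphi$-Lipschitz by (2.9).

If $E$ is 2-uniformly convex, integrating (1.2) along segments and using homogeneity gives $\varphi(x,y)\ge c\|x-y\|^2$ on $E$. The functions $\arctan\langle x,a\rangle$, $a\in E^*$, then lie in $\mathcal A$ and separate points.

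If $E$ is 2-uniformly smooth, the same estimate in $E^*$ gives
$$\varphi(x,y)=\varphi_{E^*}(Jy,Jx)\ge c\|Jx-Jy\|^2.$$
In this case use the functions $\arctan\langle z,Jx\rangle$, $z\in E$. □

**Corollary 2.1** *Let $1<p\le2\le q<\infty$. In each finite dimension at least two, and among separable infinite-dimensional spaces, a rigid space that is $p$-uniformly smooth and $q$-uniformly convex exists if and only if $p<2<q$.*

**Proof** If $p<2<q$, apply Theorem 2.2 to a Hilbert space of the required dimension.

Conversely, in a rigid space every $\varphi$-Lipschitz self-mapping satisfies $\|Sx\|=\|S(-x)\|$. So condition (i) of Theorem 2.3 fails, which excludes both $p=2$ and $q=2$. □

**Remark 2.3** Each space $L_r$, $1<r<\infty$, is 2-uniformly convex or 2-uniformly smooth. Thus $\ell_r$ and $L_r[0,1]$ are not rigid in their usual norms, although rigid norms lie arbitrarily near these. Our rigidity proofs use separability to obtain countably many tests, and we make no existence claim for nonseparable spaces.

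## 3. Applications

We first list all the $\varphi$-nonexpansive self-mappings of a rigid space.

**Definition 3.1** A mapping $S:E\to E$ is *elementary* if
$$S(tu)=\gamma(t)+\rho(t)u\qquad(t\ge0,\ \|u\|=1),$$
where $\gamma:[0,\infty)\to E$ and $\rho:[0,\infty)\to\mathbb R$ satisfy $\rho(0)=0$, $\rho(t)\gamma(t)=0$ for all $t$, and
$$|\rho(s)-\rho(t)|\le|s-t|,\qquad \varphi(\gamma(s),\gamma(t))\le(s-t)^2\qquad(s,t\ge0). \tag{3.1}$$

**Theorem 3.1** *In every smooth space, elementary mappings are $\varphi$-nonexpansive. In a rigid space, every $\varphi$-nonexpansive self-mapping is elementary.*

**Proof** Suppose that $\|\gamma\|$ and $\rho$ are continuous and $\rho\gamma=0$. For any $s,t\ge0$, one of three cases occurs:

(a) $\rho(s)=\rho(t)=0$;

(b) $\gamma(s)=\gamma(t)=0$;

(c) after interchanging $s$ and $t$ if necessary, $\gamma(s)\ne0$ and $\rho(t)\ne0$.

In case (c), the disjoint open sets $\{\gamma\ne0\}$ and $\{\rho\ne0\}$ cannot cover the interval between $s$ and $t$. So $\gamma$ and $\rho$ both vanish at some intermediate point $m$.

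Let $S$ be elementary, and let $u,v$ be unit vectors. In cases (a) and (b), the inequality $\varphi(S(su),S(tv))\le\varphi(su,tv)$ follows from (1.1), (3.1) and $|\rho(t)|\le t$. In case (c),
$$\|S(su)\|+\|S(tv)\|\le|s-m|+|m-t|=|s-t|.$$
This suffices, since $\varphi(x,y)\le(\|x\|+\|y\|)^2$.

Now let $E$ be rigid and $S$ be $\varphi$-nonexpansive. Rigidity gives the required form of $S$, with $\rho(0)=0$ and $\rho\gamma=0$. For a fixed unit vector $u$, the vectors $\gamma(t)$ and $\rho(t)u$ equal $\frac12(S(tu)\pm S(-tu))$, so $\gamma$ and $\rho$ are continuous.

In cases (a) and (b), the inequality $\varphi(S(su),S(tu))\le(s-t)^2$ gives (3.1). In case (c), comparison with $S(mu)=0$ gives $\|\gamma(s)\|\le|s-m|$ and $|\rho(t)|\le|t-m|$. Since $\gamma(t)=0$ and $\rho(s)=0$, (3.1) follows again. □

**Corollary 3.1** *In a rigid space $E$, the nonempty fixed point sets of $\varphi$-nonexpansive self-mappings are exactly $E$, the closed balls centred at $0$, and the nonempty closed convex subsets of rays issuing from $0$.*

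**Proof** The set $\operatorname{Fix}(S)$ is closed and convex by [1, Lemma 1.8].

Suppose $S=I$ on some sphere. Then $\operatorname{Fix}(S)$ has interior points. Any sphere through an interior point contains two distinct fixed points, so $S=I$ on that sphere. Since $\operatorname{Fix}(S)$ is the closure of its interior, it is a ball centred at $0$ or all of $E$.

Otherwise $S$ is constant on every sphere that contains a fixed point. For nonzero fixed points $x,y$, (3.1) gives $\varphi(x,y)\le(\|x\|-\|y\|)^2$. By (1.1) and strict convexity, $x$ and $y$ lie on the same ray.

Conversely, balls and $E$ arise from $\gamma=0$ and $\rho(t)=\min\{t,R\}$, with $R\le\infty$. The remaining sets arise from $\rho=0$ and $\gamma(t)=\pi(t)e$, where $\|e\|=1$ and $\pi$ is the nearest point map onto a closed interval in $[0,\infty)$. □

**Theorem 3.2** *In an infinite-dimensional rigid space, the weakly sequentially continuous $\varphi$-nonexpansive self-mappings are exactly the constants and the mappings $\lambda I$ with $|\lambda|\le1$.*

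**Proof** The listed mappings clearly have both properties. Conversely, let $S$ have them. On the sphere of radius $t$, $S$ agrees with a mapping $A_t$ that is a constant or a multiple of $I$.

Since $E$ is reflexive and infinite-dimensional, it contains a weakly null sequence $(e_n)$ of unit vectors. Given $\|x\|\le t$, choose $s_n\in[0,2t]$ with $\|x+s_ne_n\|=t$. Weak sequential continuity gives $Sx=A_tx$.

Thus $S=A_t$ on the whole ball of radius $t$, so $A_t$ is independent of $t$. If $S=\lambda I$, then $\varphi$-nonexpansiveness forces $|\lambda|\le1$. □

**Remark 3.1** The convergence theorems of [1] assume that $E$ is uniformly convex and uniformly smooth, and that both $J$ and $S$ are weakly sequentially continuous. The renormings of $\ell_2$ in Theorem 2.2 satisfy these assumptions on $E$ and $J$. By Theorem 3.2, every allowed mapping then has $S=I$ or $\operatorname{Fix}(S)=\{S0\}$. In these spaces, which lie arbitrarily near a Hilbert space, the fixed point constraint is either absent or solved by one evaluation of $S$.

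We finish with the resolvents $Q_r^T=(J+rT)^{-1}J$ of a maximal monotone operator $T:E\to2^{E^*}$. In a Hilbert space all of them are nonexpansive.

**Theorem 3.3** *Let $E$ be $\sigma$-rigid, let $T$ be maximal monotone, and let $r>0$. The following are equivalent:*

(i) *$Q_r^T$ is $\varphi$-nonexpansive;*

(ii) *$Q_r^T$ is $\sigma$-controlled;*

(iii) *the domain of $T$ is a single point, or $T=\partial f$ for a proper, convex, lower semicontinuous function $f$ that depends only on $\|x\|$.*

**Proof** Write $Q=Q_r^T$. The graph of $rT$ is $\{(Qx,Jx-JQx):x\in E\}$. Clearly (i) implies (ii).

We first record a computation. Let $k$ be an even, proper, convex, lower semicontinuous function on $\mathbb R$, and let $\rho=(I+\partial k)^{-1}$. Then $\rho$ is odd and 1-Lipschitz, with $0\le\rho(t)\le t$ for $t\ge0$. For $t\ge0$, $\|u\|=1$ and $y\in E$,
$$k(\|y\|)\ge k(\rho(t))+(t-\rho(t))(\|y\|-\rho(t))\ge k(\rho(t))+(t-\rho(t))\langle y-\rho(t)u,Ju\rangle.$$
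Hence, for $f=r^{-1}k(\|\cdot\|)$,
$$Q_r^{\partial f}(tu)=\rho(t)u. \tag{3.2}$$

Every function $f$ in (iii) has this form, so its resolvent is elementary. If the domain of $T$ is a point, then $Q$ is constant. Thus (iii) implies (i).

Assume (ii). Suppose first that $Q$ equals a constant $w\ne0$ on some sphere. The equation $Qx=w$ means that $Jx$ lies in the convex set $Jw+rTw$. So $Q=w$ on the whole ball bounded by that sphere.

On slightly larger spheres, continuity prevents $Q$ from being odd, so it is constant on each of them. By the same convexity argument, that constant is $w$. The set of radii of balls on which $Q=w$ is therefore open and closed in $(0,\infty)$. Hence $Q=w$ everywhere, and the domain of $T$ is $\{w\}$.

In the remaining case, $Q$ is a multiple of $I$ on every sphere, and $Q0=0$ by continuity. Thus $Q(tu)=\rho(t)u$ for all real $t$ and unit vectors $u$, with $\rho$ odd. Monotonicity of $T$ shows that
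$$\{(\rho(t),\,t-\rho(t)):t\in\mathbb R\}$$
is a monotone subset of $\mathbb R^2$. It is symmetric about the origin, and it is maximal by Minty's theorem. It is therefore the graph of $\partial k$ for an even, proper, convex, lower semicontinuous function $k$. By (3.2), $T$ and $\partial\big(r^{-1}k(\|\cdot\|)\big)$ have the same resolvent, so they coincide. □

**Remark 3.2** Take $T$ to be the normal cone operator of a nonempty closed convex set $C$. Theorem 3.3 shows that, in a rigid space, the generalized projection onto $C$ is $\varphi$-Lipschitz only when $C$ is a point, a ball centred at $0$, or $E$. By Theorem 2.1, for a typical equivalent norm on a space as in Section 2, no other generalized projection satisfies even an estimate $\varphi(Qx,Qy)\le L\varphi(x,y)^\alpha$ with $0<\alpha\le1$.
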